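# Variance-Adaptive Regret Bounds for Sparse Linear Bandits with Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits with an $s$-sparse parameter in dimension $d$, when an adaptive adversary chooses both the action sets and the reward variances, and the variances are never disclosed. We prove a regret bound of order $\sqrt{sd\Lambda}+sd$, up to logarithmic factors, where $\Lambda$ is the total variance of the rewards collected in $T$ rounds. The leading term is optimal and improves on the known rates $\sqrt{sdT}$ and $d\sqrt{\Lambda}$. The proof rests on a deterministic guarantee for an online regression algorithm that sets the weight of each observation by itself. The same algorithm applies to any class of $N$ reward functions with eluder dimension $d_E$. There it lowers the leading term from $d_E\sqrt{\Lambda\ln N}$ to $\sqrt{d_E\Lambda\ln N}$, and it removes the need to reveal the variances when there are few actions. Up to logarithmic factors, this closes two gaps left by Jia et al. (2024).

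## 1. Introduction

Two kinds of structure are known to make a linear bandit problem easier than its worst case, in which the regret after $T$ rounds in dimension $d$ is of order $d\sqrt T$. The first is sparsity. If only $s$ features affect the reward, the rate becomes $\sqrt{sdT}$. The second is low noise. If the reward variances add up to $\Lambda$, the rate becomes $d\sqrt\Lambda+d$, even when these variances change from round to round and are hidden from the learner.

It is natural to ask for both gains at once. With known variances, one would weight each observation by its inverse variance and run a sparse regression method. With unknown and arbitrary variances, the right weight cannot be estimated, since each variance is seen through a single reward and need not resemble the earlier ones. Repeating an action to measure its noise is not an option either, because the action may never be offered again.

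In this paper we show that both gains can nevertheless be obtained. Our weights do not try to track the variances. They come from a bookkeeping rule that has two properties on every sequence of observations: the weighted regret of the regression algorithm stays logarithmic, and the inverse weights add up to little more than the squared errors. These two properties are all that the bandit analysis requires.

### 1.1 A Regret Bound That Adapts to Sparsity and to the Variances

At each round $t$, the learner receives a set of vectors, picks a vector $z_t$ from it, and earns a bounded reward with mean $\theta^*\cdot z_t$ and variance $\sigma_t^2(z_t)$. The parameter $\theta^*\in\mathbb R^d$ has at most $s$ non-zero coordinates. Writing $\Lambda=\sum_t\sigma_t^2(z_t)$, we prove in Corollary 6 that, with high probability,

$$\mathrm{Reg}_T=\widetilde O\big(\sqrt{sd\Lambda}+sd\big).\tag{1}$$

Nothing is assumed on the geometry of the action sets or on the way they are generated. By Proposition 11, the bound is minimax optimal up to logarithmic factors as soon as $\Lambda\ge sd$.

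When at most $K\le d$ actions are offered per round, Theorem 10 gives

$$\mathrm{Reg}_T=\widetilde O\big(\sqrt{sK\overline\Lambda}+sd\big),\qquad \overline\Lambda=\sum_t\max_z\sigma_t^2(z).\tag{2}$$

The leading term now depends on the dimension only through a logarithm.

### 1.2 Related Works on Linear Bandits

Abbasi-Yadkori et al. (2012) obtained the rate $\sqrt{sdT}$ for arbitrary action sets by turning the sparsity regret bound of Gerchinovitz (2013) into a confidence set. This rate is optimal in the worst case (Lattimore and Szepesvári, 2020, Chapter 24), but it does not improve when most rounds have little noise.

For dense parameters and revealed variances, Zhou and Gu (2022) proved the bound $\widetilde O(d\sqrt\Lambda+d)$. Unknown variances were handled with larger powers of $d$ by Zhang et al. (2021) and Kim et al. (2022), and then at no extra cost by Zhao et al. (2023). See also Jun and Kim (2024), and He and Gu (2025) for lower bounds. These results do not exploit sparsity.

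The closest work is that of Dai et al. (2023), who introduced variance-aware sparse linear bandits. Their action set is the unit sphere at every round, which allows the learner to query each coordinate repeatedly. More recent papers treat sparse actions (Wang et al., 2026) or worst-case rates for adaptive finite action sets (Jin, 2026). For changing action sets and arbitrary unknown variances, the best guarantee that we know of is $\widetilde O(\min\{\sqrt{sdT},\,d\sqrt\Lambda+d\})$. The bound (1) is smaller by a factor of up to $\sqrt{d/s}$.

### 1.3 Previous Works on General Classes of Reward Functions

Suppose that the mean reward belongs to a class of $N$ functions with eluder dimension $d_E$ (Russo and Van Roy, 2013). For unknown variances, Jia et al. (2024) and Pacchiano (2025) proved bounds of order $d_E\sqrt{\Lambda\ln N}+d_E\ln N$. A leading factor $\sqrt{d_E}$ was available under extra assumptions, such as revealed or equal variances (Pacchiano, 2025), or a correct model of the whole reward distribution (Wang et al., 2024). Ye et al. (2025) study heavy-tailed rewards, under a fourth-moment condition when the variances are unknown.

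The lower bound of Jia et al. (2024) is of order $\sqrt{d_E\Lambda}+d_E$, so a factor $\sqrt{d_E}$ was missing. For $K\le d_E$ actions they also proved a lower bound of order $\sqrt{K\overline\Lambda}+d_E$, which they matched only when the variance is announced at the start of each round. Corollary 7 and Theorem 10 attain both lower bounds, up to factors logarithmic in $N$ and $T$, with no information on the variances.

### 1.4 Forecasting the Scale of the Errors on Individual Sequences

Our regression algorithm uses several known ingredients.

- Clipping every base forecast to a data-dependent interval before averaging is a technique of Gerchinovitz (2013). The heavy-tailed prior is due to Dalalyan and Tsybakov (2008).
- The update multiplies the weights by a polynomial, as in Cesa-Bianchi et al. (2007). This polynomial is the payoff of a bet on a mean and a variance in the game of Shafer and Vovk (2001).
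- Choosing forecasts so that opposite bets cancel is the principle of defensive forecasting (Vovk et al., 2005). A related goal is pursued in online moment multicalibration (Gupta et al., 2022).

The new element is a coupling between these bets. The base forecasters bet that the squared error will exceed a scale $v_t$, a single reserve takes the other side, and $1/v_t$ serves as the learning rate. This gives a closed formula for $v_t$ and a confidence set whose radius does not involve the true variances.

### 1.5 Outline of the Paper

Section 2 describes the bandit problem. Section 3 introduces the regression algorithm and proves its deterministic guarantees. Section 4 applies them to arbitrary action sets and to small action sets, and then gives lower bounds. Longer proofs are in Appendix A and standard inequalities in Appendix B.

## 2. Setting and Notations

Let $J=[-1/2,1/2]$, let $\mathcal Z$ be a set of actions, and let $(f_\theta)_{\theta\in\Theta}$ be a measurable family of real functions on $\mathcal Z$. The mean reward is $f^*=f_{\theta^*}$, where $\theta^*$ is an unknown element of a known set $\Theta_0\subset\Theta$. The horizon $T\ge2$ is known. The protocol is given in Figure 1. It covers contextual bandits, with $\mathcal Z$ the set of context-action pairs.

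> **For** $t=1,\dots,T$:
>
> 1. Knowing the past, the environment chooses a finite non-empty set $A_t\subset\mathcal Z$. For each $z\in A_t$, it chooses a distribution on $J$ with mean $f^*(z)$, whose variance is denoted by $\sigma_t^2(z)$.
> 2. The learner sees $A_t$ only, and picks $z_t\in A_t$.
> 3. The learner observes a reward $y_t$ drawn from the distribution attached to $z_t$.

*Figure 1: The bandit protocol with hidden variances.*

The regret and the two measures of total variance are

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{z\in A_t}f^*(z)-f^*(z_t)\Big),\qquad \Lambda=\sum_{t=1}^T\sigma_t^2(z_t),\qquad\overline\Lambda=\sum_{t=1}^T\max_{z\in A_t}\sigma_t^2(z).$$

In the terminology of Jia et al. (2024), $\Lambda$ corresponds to the strong adversary and $\overline\Lambda$ to the weak one. Both may be random.

In the *sparse linear case*, we take $\mathcal Z=[-1,1]^d$, $\Theta=\mathbb R^d$, $f_\theta(z)=\theta\cdot z$ and $\Theta_0=\{\theta:\|\theta\|_1\le B\}$, and we assume that $\|\theta^*\|_0\le s$. The numbers $s\ge1$ and $B\ge1$ are known. The bound $B$ will only appear inside logarithms.

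### 2.1 Some Notations

For a non-empty closed interval $I$, we write $|I|$ for its length and $[x]_I$ for the point of $I$ nearest to $x$. The Kullback-Leibler divergence is denoted by $\mathrm{KL}$. The notation $\widetilde O$ hides logarithmic factors in $T$, $d$, $B$ and the inverse failure probability. For $\tau>0$, the sparsity prior on $\mathbb R^d$ is

$$\pi_\tau(\mathrm d\theta)=\prod_{j=1}^d\frac{3\,\mathrm d\theta_j}{2\tau(1+|\theta_j|/\tau)^4}.$$

A point $z$ is *$a$-independent* of a list $z_1,\dots,z_n$ if there are $\theta,\theta'\in\Theta_0$ with

$$\sum_{i=1}^n\big(f_\theta(z_i)-f_{\theta'}(z_i)\big)^2\le a^2\qquad\text{and}\qquad|f_\theta(z)-f_{\theta'}(z)|>a.$$

The *eluder dimension* at scale $1/T$ is the greatest length of a list in which, for some common $a\ge1/T$, each point is $a$-independent of its predecessors. We let $d_E\ge1$ be an upper bound on it.

## 3. Weighted Regret Bounds for Individual Sequences

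This section involves no randomness. At round $t$, a forecaster receives a point $z_t\in\mathcal Z$ and a non-empty closed interval $I_t\subset J$. It outputs a prediction $\widehat y_t$ and a scale $v_t$, and then observes $y_t\in J$. The inputs may depend in any way on its earlier outputs. In Section 4, $I_t$ will be a confidence interval for $f^*(z_t)$.

### 3.1 Algorithm and Main Result

The algorithm ResW (reserve weighting) is defined in Figure 2. It splits a total mass of one between a measure $W_t$ on $\Theta$ and a reserve $U_t$.

> **Parameter:** a probability distribution $\pi$ on $\Theta$.
>
> **Initialization:** $W_1=\pi/2$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $g_t(\theta)=[f_\theta(z_t)]_{I_t}$ and predict $\widehat y_t=\int g_t\,\mathrm dW_t\big/W_t(\Theta)$.
> 2. Set $D_t=g_t-\widehat y_t$, $\;U_t=1-W_t(\Theta)$ and $S_t=\int D_t^2\,\mathrm dW_t\big/(32U_t)$.
> 3. Choose a scale $v_t\in(0,1]$ that is *admissible*: $v_t\ge|I_t|$, and either $S_t/v_t^2\le1/2$ or $v_t=1$.
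> 4. Observe $y_t$. With $r_t=y_t-\widehat y_t$ and $\lambda_t=D_t/(8v_t)$, update
> $$\mathrm dW_{t+1}=M_t\,\mathrm dW_t,\qquad M_t=1+\lambda_tr_t+2\lambda_t^2(r_t^2-v_t).$$

*Figure 2: The algorithm ResW.*

The *default scale* is

$$v_t=\max\Big\{w_t,\ \min\big\{1,\sqrt{2S_t}\big\}\Big\},\qquad\text{where } w_t=\max\{|I_t|,1/T\}.\tag{3}$$

It is admissible. Squared errors larger than $v_t$ drain the reserve and so push later scales up. Smaller ones refill it.

**Proposition 1** *With the default scale, ResW satisfies, for every sequence and every probability distribution $\rho$ on $\Theta$,*

$$\sum_{t=1}^T\frac1{v_t}\Big[(y_t-\widehat y_t)^2-\int(y_t-g_t)^2\,\mathrm d\rho\Big]\le16\big(\mathrm{KL}(\rho,\pi)+\ln2\big),\tag{4}$$

$$\sum_{t:\,v_t>w_t}v_t\le2\sum_{t=1}^T(y_t-\widehat y_t)^2+2.\tag{5}$$

**Corollary 2** *In the linear case, with $\pi=\pi_\tau$ and $\tau=1/(T^2\sqrt d)$, every $\theta\in\mathbb R^d$ such that $\theta\cdot z_t\in I_t$ for all $t$ satisfies*

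$$\sum_{t=1}^T\frac{(y_t-\widehat y_t)^2-(y_t-\theta\cdot z_t)^2}{v_t}\le64\|\theta\|_0\ln\big(1+\|\theta\|_1T^2\sqrt d\big)+14.$$

The usual exp-concavity argument would give (4) if $v_t$ dominated the squared error at every round, which cannot be ensured in advance without taking $v_t$ of order one. Proposition 1 obtains (4) with scales that, above the floor $w_t$, are on average no larger than twice the squared errors, up to an additive constant in the total. Note also that (5) does not depend on the size of the class.

### 3.2 A PAC-Bayesian Inequality with a Budget on the Scales

Both statements follow from the next lemma. It holds for all admissible scales, and it keeps a logarithm that will later absorb the noise.

**Lemma 3** *For any admissible scales, the algorithm is well defined and $0<U_t<1$ for all $t$. Moreover, for all $n\le T$ and all $\rho$,*

$$\sum_{t=1}^n\int\Big[-\ln(1-\lambda_tr_t)-\frac{D_t^2}{24v_t}\Big]\mathrm d\rho\le\mathrm{KL}(\rho,\pi)+\ln2.\tag{6}$$

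*Finally, let $0\le c_t\le\min\{1/2,S_t/v_t^2\}$ be numbers such that $c_t=S_t/v_t^2$ whenever $v_t<1$. Then*

$$\sum_{t=1}^Tc_tv_t\le2\sum_{t=1}^Tc_tr_t^2+1.\tag{7}$$

**Proof (of Lemma 3)** We have $U_1=1/2$. Assume that $0<U_t<1$.

*First step: the multipliers.* Both $g_t$ and $\widehat y_t$ lie in $I_t$, so $|D_t|\le v_t\le1$. Since $|r_t|\le1$, the quantity $x=\lambda_tr_t$ satisfies $|x|\le1/8$. Put $Q=1+x+2x^2$. Then

$$Q\ge7/8\qquad\text{and}\qquad(1-x)Q=1+x^2-2x^3\ge1.$$

It follows that

$$M_t=Q-\frac{D_t^2}{32v_t}\ \ge\ Q\Big(1-\frac{D_t^2}{28v_t}\Big)\ \ge\ \frac1{1-x}\Big(1-\frac{D_t^2}{28v_t}\Big)>0,$$

where we used $D_t^2/v_t\le1$. The inequality $\ln(1-a)\ge-a/(1-a)$, applied with $a\le1/28$, then gives

$$\ln M_t\ge-\ln(1-\lambda_tr_t)-\frac{D_t^2}{24v_t}.\tag{8}$$

*Second step: the reserve.* The choice of $\widehat y_t$ ensures that $\int\lambda_t\,\mathrm dW_t=0$. The definition of $S_t$ gives $2\int\lambda_t^2\,\mathrm dW_t=U_tS_t/v_t^2$. Integrating $M_t$ against $W_t$, we obtain

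$$U_{t+1}=U_t\Big(1+\frac{S_t}{v_t^2}(v_t-r_t^2)\Big).\tag{9}$$

The last factor is at least $1/2$ if $S_t/v_t^2\le1/2$, and at least $1$ if $v_t=1$. Thus $U_{t+1}>0$. Since $M_t>0$, we also have $U_{t+1}<1$, which completes the induction.

*Third step: proof of (6).* We have $\int\prod_{t\le n}M_t\,\mathrm d\pi=2W_{n+1}(\Theta)\le2$. Apply the Donsker-Varadhan inequality

$$\int h\,\mathrm d\rho\le\mathrm{KL}(\rho,\pi)+\ln\int e^h\,\mathrm d\pi$$

to the bounded function $h=\sum_{t\le n}\ln M_t$, and use (8).

*Fourth step: proof of (7).* By (9),

$$U_{t+1}/U_t\ge1+c_t(v_t-r_t^2)\ge(1+c_tv_t)(1-c_tr_t^2).$$

The first inequality is an equality if $v_t<1$. If $v_t=1$, it holds because $v_t-r_t^2\ge0$. For $a\in[0,1/2]$ we have $\ln(1+a)\ge3a/4$ and $\ln(1-a)\ge-3a/2$. Therefore

$$\frac34\sum_tc_tv_t-\frac32\sum_tc_tr_t^2\le\ln\frac{U_{T+1}}{U_1}\le\ln2,$$

and (7) follows from $(4/3)\ln2\le1$. ∎

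**Proof (of Proposition 1)** Since $-\ln(1-x)\ge x$, the integrand in (6) is at least

$$\frac{2D_tr_t-D_t^2}{16v_t}=\frac{r_t^2-(y_t-g_t)^2}{16v_t}.$$

This proves (4). For (5), apply (7) with $c_t=\min\{1/2,S_t/v_t^2\}$, which is allowed by admissibility. If $v_t>w_t$, then $v_t\le\sqrt{2S_t}$ by (3), so $c_t=1/2$. Hence $\frac12\sum_{t:v_t>w_t}v_t\le\sum_tr_t^2+1$. ∎

**Proof (of Corollary 2)** In (4), let $\rho$ be $\pi_\tau$ shifted by $\theta$. Clipping to $I_t$ is $1$-Lipschitz and leaves $\theta\cdot z_t$ unchanged, and $x\mapsto(y_t-x)^2$ is $2$-Lipschitz on $J$. By Lemma 12 in Appendix B,

$$\int(y_t-g_t)^2\,\mathrm d\rho\le(y_t-\theta\cdot z_t)^2+2/T^2.$$

The same lemma bounds the divergence. We conclude using $v_t\ge1/T$ and $16\ln2+2\le14$. ∎

**Remark 4** The weights $W_t$ are deliberately left unnormalized. The missing mass $U_t$ is the algorithm's record of how the past scales compared with the past squared errors.

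## 4. Adaptivity to the Unknown Variances in the Bandit Setting

We return to the protocol of Figure 1 and fix $\delta\in(0,1)$.

### 4.1 Confidence Sets

We call a radius $\beta$ *valid* if some probability distribution $\rho$ on $\Theta$ satisfies

$$16\,\mathrm{KL}(\rho,\pi)+T\sup_{z\in\mathcal Z}\int|f_\theta(z)-f^*(z)|\,\rho(\mathrm d\theta)+16\ln\frac{2T}\delta\ \le\ \beta.\tag{10}$$

The learner needs to know $\beta$, but not $\rho$. As in Abbasi-Yadkori et al. (2012), the confidence sets are centered on the online predictions:

$$C_t=\Big\{\theta\in\Theta_0:\ \sum_{i<t}\frac{(f_\theta(z_i)-\widehat y_i)^2}{v_i}\le\beta\Big\}.$$

Let $I_t(z)$ be the smallest closed interval containing $[f_\theta(z)]_J$ for all $\theta\in C_t$, with $I_t(z)=\{0\}$ if $C_t$ is empty. Set $w_t(z)=\max\{|I_t(z)|,1/T\}$. Once $z_t$ is chosen, ResW is run on $z_t$ and $I_t=I_t(z_t)$, so that $w_t=w_t(z_t)$.

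Our bounds involve the quantity

$$H=\begin{cases}1+16\,\beta d\ln(1+B^2T^2)&\text{in the sparse linear case,}\\[2pt] 1+33\,\beta d_E\lceil\log_2T\rceil^2&\text{for a general class.}\end{cases}\tag{11}$$

In both cases $H\ge5\beta$.

### 4.2 Arbitrary Action Sets

The algorithm ResUCB plays an action $z_t\in A_t$ that maximizes the upper endpoint of $I_t(z)$, and uses the default scale (3).

**Theorem 5** *If $\beta$ is valid, then with probability at least $1-2\delta$, ResUCB satisfies*

$$\mathrm{Reg}_T\le3\sqrt{H\Lambda}+2H.$$

The size of $A_t$ plays no role. For infinite action sets, maximizing the upper endpoint to within $1/T$ adds at most $1$ to the bound.

**Corollary 6** *In the sparse linear case, take $\pi=\pi_\tau$ with $\tau=1/(T\sqrt d)$, and*

$$\beta=64s\ln\big(1+BT\sqrt d\big)+1+16\ln(2T/\delta).$$

*With probability at least $1-2\delta$, writing $\ell=\ln(BdT/\delta)$,*

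$$\mathrm{Reg}_T=O\big(\ell\sqrt{sd\Lambda}+sd\,\ell^2\big).$$

**Corollary 7** *Let $\Theta=\Theta_0$ have $N$ elements. Take $\pi$ uniform and $\beta=16\ln(2NT/\delta)$. With probability at least $1-2\delta$,*

$$\mathrm{Reg}_T=O\Big(\ln T\sqrt{d_E\Lambda\ln(NT/\delta)}+d_E\ln^2(T)\ln(NT/\delta)\Big).$$

Both corollaries only require checking (10). For the first, shift $\pi_\tau$ by $\theta^*$ and apply Lemma 12. For the second, take the point mass at $\theta^*$. An infinite class with a $1/T$-cover of size $N$ in the supremum norm is handled in the same way, with $\pi$ uniform on the cover and $\beta$ increased by one.

The proof of Theorem 5 uses two lemmas. From now on we write

$$\Delta_t=f^*(z_t)-\widehat y_t,\qquad\xi_t=y_t-f^*(z_t),\qquad\text{so that } r_t=\Delta_t+\xi_t.$$

**Lemma 8** *Let $\beta$ be valid. For any rule that chooses $z_t$ and an admissible $v_t$ before $y_t$ is seen, the event*

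$$\mathcal E=\{\theta^*\in C_t\text{ for all }t\le T+1\}$$

*has probability at least $1-\delta$. On this event, $\sum_t\Delta_t^2\le\sum_t\Delta_t^2/v_t\le\beta$.*

**Lemma 9** *If $w_t\le v_t\le1$ for all $t$, then $\sum_{t=1}^Tw_t^2/v_t\le H$.*

Lemma 8 is the step where a weighted analysis would normally require $v_t\ge\sigma_t^2(z_t)$. Here the two quantities may be in any ratio. Lemma 9 is a weighted form of standard counting arguments and is proved in Appendix A.1.

**Proof (of Lemma 8)** Let $\rho$ be as in (10). Given everything that precedes the draw of $y_t$, the function $\lambda_t$ is fixed and $r_t$ has mean $\Delta_t$. Since $(1-a)e^a\le1$, the process

$$L_n=\int\prod_{t\le n}(1-\lambda_tr_t)\,e^{\lambda_t\Delta_t}\,\mathrm d\rho$$

is a positive supermartingale with $L_0=1$. By Ville's inequality, with probability at least $1-\delta$ we have $L_n\le1/\delta$ for all $n$. We work on this event. Jensen's inequality gives

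$$\sum_{t\le n}\int\big[\ln(1-\lambda_tr_t)+\lambda_t\Delta_t\big]\mathrm d\rho\le\ln(1/\delta).$$

When we add this to (6), the terms containing $r_t$ cancel:

$$\sum_{t\le n}\int\frac{3D_t\Delta_t-D_t^2}{24v_t}\,\mathrm d\rho\le\mathrm{KL}(\rho,\pi)+\ln(2/\delta).$$

Put $e_t=D_t-\Delta_t=g_t-f^*(z_t)$. Then

$$3D_t\Delta_t-D_t^2=2\Delta_t^2+\Delta_te_t-e_t^2\ge\tfrac32(\Delta_t^2-e_t^2).$$

Hence, for all $n\le T$,

$$\sum_{t\le n}\frac{\Delta_t^2}{v_t}\le16\,\mathrm{KL}(\rho,\pi)+16\ln\frac2\delta+\sum_{t\le n}\int\frac{e_t^2}{v_t}\,\mathrm d\rho.\tag{12}$$

We finish by induction, starting from $\theta^*\in C_1=\Theta_0$. Suppose that $\theta^*\in C_t$ for all $t\le n$. For these rounds $f^*(z_t)\in I_t$, so that

$$|e_t(\theta)|\le|I_t|\le v_t\qquad\text{and}\qquad|e_t(\theta)|\le|f_\theta(z_t)-f^*(z_t)|.$$

Thus $e_t^2(\theta)/v_t\le|f_\theta(z_t)-f^*(z_t)|$. By (10), the right-hand side of (12) is at most $\beta$, which means that $\theta^*\in C_{n+1}$. ∎

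**Proof (of Theorem 5)** On $\mathcal E$, we have $f^*(z)\in I_t(z)$ for all $z\in A_t$. The optimistic choice of $z_t$ therefore incurs a regret of at most $w_t$. Split the rounds according to whether $v_t=w_t$ or $v_t>w_t$. By the Cauchy-Schwarz inequality, Lemma 9 and (5),

$$\mathrm{Reg}_T\le\sum_{t:\,v_t=w_t}\frac{w_t^2}{v_t}+\Big(\sum_t\frac{w_t^2}{v_t}\Big)^{1/2}\Big(\sum_{t:\,v_t>w_t}v_t\Big)^{1/2}\le H+\sqrt{H\Big(2\sum_tr_t^2+2\Big)}.$$

By Lemma 13 in Appendix B, $\sum_t\xi_t^2\le2\Lambda+\ln(1/\delta)$ with probability at least $1-\delta$. Since $r_t^2\le2\xi_t^2+2\Delta_t^2$ and $\beta\ge16\ln(2T/\delta)$, on both events we have

$$2\sum_tr_t^2+2\le8\Lambda+4\ln(1/\delta)+4\beta+2\le8\Lambda+5\beta\le8\Lambda+H.$$

It follows that $\mathrm{Reg}_T\le2H+\sqrt{8H\Lambda}$. ∎

### 4.3 Small Action Sets

Assume now that $|A_t|\le K$ for a known $K$. Like Jia et al. (2024), we combine inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with exploration of an uncertain action. They decide between the two by comparing the uncertainty with the revealed variance. In our setting the scale depends on which actions are played, so the scale and the sampling distribution must be chosen together. Figure 3 does this by a one-dimensional search.

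> **Initialization:** $G_1=\beta$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $\gamma_t=KG_t/\beta$ and $\eta_t=1/(12\gamma_t)$.
> 2. Let $P_t=\{z\in A_t:\max I_t(z)\ge\max_{z'\in A_t}\min I_t(z')\}$. Let $\bar z_t$ maximize $w_t(z)$ over $P_t$, and put $\bar w_t=w_t(\bar z_t)$.
> 3. For $z\in P_t$, let $\widehat y_t(z)$ and $S_t(z)$ be the values that ResW would compute on $(z,I_t(z))$. Let $z_t^+$ maximize $\widehat y_t(z)$ over $P_t$, and put $h_t(z)=\widehat y_t(z_t^+)-\widehat y_t(z)$.
> 4. For $v\in[\bar w_t,1]$, define a distribution $q_t^v$ on $P_t$ by $q_t^v(z)=1/(K+\gamma_th_t(z)/v)$ for $z\ne z_t^+$, with the remaining mass on $z_t^+$. Put $\alpha_t(v)=\max\{0,1-v/(2\bar w_t)\}$ and
> $$p_t^v(z)=\alpha_t(v)\mathbb 1_{\{z=\bar z_t\}}+(1-\alpha_t(v))\,q_t^v(z),\qquad\Gamma_t(v)=\sum_{z\in P_t}p_t^v(z)\frac{S_t(z)}{v^2}.$$
> 5. Let $v_t$ be the smallest $v\in[\bar w_t,1]$ with $\Gamma_t(v)\le\eta_t$, or $v_t=1$ if there is none. Draw $z_t$ from $p_t^{v_t}$ and update ResW with the scale $v_t$.
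> 6. Set $c_t=\dfrac{S_t(z_t)}{v_t^2}\cdot\dfrac{\eta_t}{\max\{\eta_t,\Gamma_t(v_t)\}}$ and $G_{t+1}=G_t+c_tr_t^2$.

*Figure 3: The algorithm ResIGW.*

**Theorem 10** *If $\beta$ is valid and $|A_t|\le K$ for all $t$, then with probability at least $1-6\delta$, ResIGW satisfies*

$$\mathrm{Reg}_T\le240\sqrt{K\beta\overline\Lambda}+600K\beta+16H.$$

The proof is in Appendix A.2. With the parameters of Corollary 6, we get (2). With those of Corollary 7, we use ResIGW if $K\le d_E$ and ResUCB otherwise. Since $\Lambda\le\overline\Lambda$, this gives

$$\mathrm{Reg}_T=\widetilde O\Big(\sqrt{\min\{K,d_E\}\,\overline\Lambda\ln N}+d_E\ln N\Big).\tag{13}$$

### 4.4 Optimality of the Bounds

For general classes, Jia et al. (2024) proved two lower bounds. The first is of order $\sqrt{d_E\Lambda}+d_E$ and holds when this quantity is at most $\sqrt{KT}$. The second is of order $\sqrt{\min\{K,d_E\}\overline\Lambda}+d_E$ and holds when $d_E\le\sqrt{KT}$. Corollary 7 and (13) match them up to factors logarithmic in $N$ and $T$.

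For the sparse linear case, the usual multi-task construction (Lattimore and Szepesvári, 2020, Chapter 24) adapts to bounded rewards with a prescribed variance. We give the details in Appendix A.3.

**Proposition 11** *Let $s\le d/2$, $T\ge sd$, $B=\sqrt s$ and $0<\Lambda_0\le T/4$. For every algorithm, there is a sparse linear instance with $\Lambda\le\overline\Lambda\le\Lambda_0$ and*

$$\mathbb E[\mathrm{Reg}_T]\ge\sqrt{sd\Lambda_0}/23.$$

*If $2\le K\le d/s$, there is also an instance with $|A_t|\le K$, $\overline\Lambda\le\Lambda_0$ and $\mathbb E[\mathrm{Reg}_T]\ge\sqrt{sK\Lambda_0}/23$.*

The leading term of (1) is thus optimal up to logarithmic factors, and so is that of (2) when $K\le d/s$.

We leave two points unresolved. The first is the additive term. A term of order $d$ is necessary: with no noise and $T\ge d$, finding the one basis vector that has reward $1/2$ costs at least $(d-1)/4$ in expectation. We do not know whether our term $sd$ can be lowered to $d$, which matters only when $\Lambda<sd$.

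The second is computation. For a finite class, a round of ResUCB takes $O(N|A_t|)$ operations. In the sparse case it requires integrals over $\mathbb R^d$, and we make no claim of polynomial running time.

## Appendix A. Proofs

### A.1 Proof of Lemma 9

A round with $w_t=1/T$ contributes at most $1/T$, so all such rounds contribute at most $1$. In the other rounds, $w_t=|I_t|$. We will use two facts: $w_t^2/v_t\le1$, and

$$\sum_{i<t}\frac{(f_\theta(z_i)-f_{\theta'}(z_i))^2}{v_i}\le4\beta\qquad\text{for all }\theta,\theta'\in C_t.\tag{14}$$

*Sparse linear case.* We use the elliptical potential argument (see Abbasi-Yadkori et al., 2011). Let

$$V_t=B^{-2}\,\mathrm{Id}+\sum_{i<t}\frac{z_iz_i^\top}{v_i},\qquad a_t=\frac{z_t^\top V_t^{-1}z_t}{v_t}.$$

For $\theta,\theta'\in C_t$, (14) and $\|\theta-\theta'\|_2\le2B$ give $(\theta-\theta')^\top V_t(\theta-\theta')\le4\beta+4\le8\beta$. By the Cauchy-Schwarz inequality,

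$$|I_t|^2/v_t\le\min\{1,8\beta a_t\}\le8\beta\min\{1,a_t\}\le16\beta\ln(1+a_t).$$

Moreover, $\sum_t\ln(1+a_t)=\ln\det(B^2V_{T+1})$. Since $\|z_t\|_2^2\le d$ and $v_t\ge1/T$, the trace of $B^2V_{T+1}$ is at most $d(1+B^2T^2)$. Its log-determinant is therefore at most $d\ln(1+B^2T^2)$, which gives the claim.

*General case.* We apply the counting argument of Russo and Van Roy (2013) at each pair of scales. Group the rounds with $w_t>1/T$ according to the values

$$a,b\in\{2^j/T:0\le j<\lceil\log_2T\rceil\}$$

for which $w_t\in(a,2a]$ and $v_t\in(b,2b]$. There are at most $\lceil\log_2T\rceil^2$ groups.

Fix a group and a round $t$ in it. Since $|I_t|>a$, some $\theta,\theta'\in C_t$ satisfy $|f_\theta(z_t)-f_{\theta'}(z_t)|>a$. By (14), the sum of $(f_\theta(z_i)-f_{\theta'}(z_i))^2$ over the earlier rounds of the group is at most $8\beta b$.

Start from a sequence of empty lists and process the rounds of the group in order. Append each $z_t$ to the first list of which it is $a$-independent. On every list that $z_t$ skips, the squared differences of the pair $\theta,\theta'$ above add up to more than $a^2$. Thus $z_t$ skips at most $8\beta b/a^2$ lists.

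It follows that at most $8\beta b/a^2+1$ lists are used, each of length at most $d_E$. Every round of the group has $w_t^2/v_t\le\min\{1,4a^2/b\}$. The group therefore contributes at most $d_E(32\beta+1)\le33\beta d_E$. Summing over the groups concludes the proof. ∎

### A.2 Proof of Theorem 10

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $z_t$. Write $G=G_{T+1}$ and $\alpha_t=\alpha_t(v_t)$. Recall that $\ln(T/\delta)\le\beta/16$ by (10).

*First step: the scales are admissible.* All the intervals $I_t(z)$ with $z\in P_t$ contain the point $\max_{z'\in A_t}\min I_t(z')$. Any two points of their union are therefore within $2\bar w_t$ of each other. In particular, $h_t(z)\le2\bar w_t$.

Since $\gamma_t\ge K$, $q_t^v(z_t^+)\ge1/K$ and $\alpha_t(v)\le1/2$, we get

$$q_t^v(z)\ge\frac1{3\gamma_t}\quad\text{and}\quad p_t^v(z)\ge\frac1{6\gamma_t}=2\eta_t\qquad\text{for all }z\in P_t,\ v\in[\bar w_t,1].$$

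By construction, $\mathbb E_t[c_t]=\min\{\Gamma_t(v_t),\eta_t\}\le\eta_t$. Each action of $P_t$ has probability at least $2\eta_t$, so $c_t\le1/2$ whichever action is drawn.

If $v_t<1$, then $\Gamma_t(v_t)\le\eta_t$, and hence $S_t(z_t)/v_t^2=c_t\le1/2$. As $v_t\ge\bar w_t\ge w_t$, the scale is admissible, Lemma 9 applies, and the numbers $c_t$ satisfy the conditions of Lemma 3.

If $v_t>\bar w_t$, then $\Gamma_t>\eta_t$ on $[\bar w_t,v_t)$, so $\Gamma_t(v_t)\ge\eta_t$ by continuity. To summarize,

$$\mathbb E_t[c_t]\le\eta_t,\qquad\text{with equality if }v_t>\bar w_t.\tag{15}$$

*Second step: the regret of one round.* Suppose that $\theta^*\in C_t$. Then $P_t$ contains an optimal action, and every action of $P_t$ has regret at most $2\bar w_t$. Let $\mu_t$ be the conditional expected regret of round $t$. We claim that

$$\mu_t\le4\,\mathbb E_t\Big[\frac{w_t^2}{v_t}\Big]+24K\,\mathbb E_t[c_tv_t]+\gamma_t\,\mathbb E_t\Big[\frac{\Delta_t^2}{v_t}\Big].\tag{16}$$

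Note first that $\mathbb E_t[w_t^2/v_t]\ge\alpha_t\bar w_t^2/v_t$. If $v_t=\bar w_t$, then $\alpha_t=1/2$ and $\mu_t\le2\bar w_t=4\alpha_t\bar w_t^2/v_t$, which proves the claim.

Now let $v_t>\bar w_t$. The point mass at $\bar z_t$ contributes at most $2\alpha_t\bar w_t$ to $\mu_t$. This is at most $4\alpha_t\bar w_t^2/v_t$, because $\alpha_t>0$ only if $v_t<2\bar w_t$. By Lemma 14 with $\gamma=\gamma_t/v_t$, and since $(1-\alpha_t)q_t^{v_t}\le p_t^{v_t}$, the other component contributes at most

$$2Kv_t/\gamma_t+\gamma_t\,\mathbb E_t[\Delta_t^2/v_t].$$

Finally, $2Kv_t/\gamma_t=24K\eta_tv_t=24K\,\mathbb E_t[c_tv_t]$ by (15). This proves (16).

*Third step: summation.* Apply the second inequality of Lemma 13 to the three $[0,1]$-valued sequences $w_t^2/v_t$, $c_tv_t$ and $\min\{1,\Delta_t^2/v_t\}$. When $\theta^*\in C_t$, we have $|\Delta_t|\le v_t$ for every possible action, so the minimum has no effect. On $\mathcal E$, and outside an event of probability $3\delta$, Lemma 9, (7) and Lemma 8 give respectively

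$$\sum_t\mathbb E_t[w_t^2/v_t]\le2H+\beta/8,$$

$$\sum_t\mathbb E_t[c_tv_t]\le4(G-\beta)+2+\beta/8\le4G,$$

$$\sum_t\mathbb E_t[\Delta_t^2/v_t]\le2\beta+\beta/8\le3\beta.$$

Since $\gamma_t\le KG/\beta$, (16) yields $\sum_t\mu_t\le8H+\beta/2+99KG$. We now apply the first inequality of Lemma 13 to the instantaneous regrets. Outside a further event of probability $\delta$, and because $G\ge\beta$,

$$\mathrm{Reg}_T\le2\sum_t\mu_t+\beta/16\le16H+200KG.\tag{17}$$

*Fourth step: control of $G$.* Given the past, $c_t$ depends only on $z_t$. Hence (15) implies

$$\mathbb E_t[c_t\xi_t^2]\le\eta_t\max_z\sigma_t^2(z)=\frac{\beta}{12KG_t}\max_z\sigma_t^2(z).$$

Use Lemma 13 with a union bound over the starting round, and recall that $G_t$ is non-decreasing. With probability at least $1-\delta$,

$$\sum_{t=n}^Tc_t\xi_t^2\le\frac{\beta\overline\Lambda}{6KG_n}+\frac\beta{16}\qquad\text{for all }n\le T.\tag{18}$$

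Suppose that $G>2\beta$, and let $n$ be the first index with $G_n>G/2$. The increments of $G_t$ are at most $1/2$, so $G_n\le G/2+1/2<G$. In particular, $n\le T$. From $c_tr_t^2\le2c_t\xi_t^2+\Delta_t^2$ and (18), we get on $\mathcal E$

$$\frac G2-\frac12\le\sum_{t=n}^Tc_tr_t^2\le\frac{2\beta\overline\Lambda}{3KG}+\frac\beta8+\beta.$$

Thus $G\le3\beta+4\beta\overline\Lambda/(3KG)$, which implies

$$G\le3\beta+1.2\sqrt{\beta\overline\Lambda/K}.$$

This also holds if $G\le2\beta$. Substituting it into (17) gives the stated bound. The excluded events have total probability at most $6\delta$. ∎

### A.3 Proof of Proposition 11

Set $\sigma=\sqrt{\Lambda_0/T}\le1/2$. Take $s$ disjoint blocks of $k\ge2$ coordinates, each of which is *active* during $n$ rounds.

- For the first claim, $k=\lfloor d/s\rfloor$, $n=T$, and all blocks are always active.
- For the second, $k=K$, $n=\lfloor T/s\rfloor$, and the blocks are active one after another. No block is active in the leftover rounds.

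The set $A_t$ consists of the $0/1$ vectors with exactly one $1$ in each active block and zeros elsewhere. In each block, $\theta^*$ has a single non-zero coordinate, drawn uniformly and independently, with value $\varepsilon=(\sigma/4)\sqrt{k/n}$.

Since $T\ge sd$, in both constructions $\|\theta^*\|_1\le\sqrt s$ and all mean rewards lie in $[0,\sigma/4]$. The rewards take the values $\pm\sigma$, so $\overline\Lambda\le\Lambda_0$. The divergence between two such laws with means $m,m'\in[0,\sigma/4]$ is at most their $\chi^2$-divergence, which is

$$\frac{(m-m')^2}{\sigma^2-m'^2}\le\frac{16(m-m')^2}{15\sigma^2}.$$

Fix a block and condition on the other blocks of $\theta^*$. Let $\mathbb P_j$ be the law of the interaction when coordinate $j$ of this block is the non-zero one. Let $\mathbb P_0$ be the law when the whole block is zero. Let $n_j$ count the rounds in which the chosen action has a $1$ at coordinate $j$, so that $\sum_jn_j=n$.

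The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le k\,\mathbb E_0[n_j]/(15n)$. By the inequalities of Pinsker and Jensen,

$$\frac1k\sum_{j=1}^k\mathbb E_j[n_j]\le\frac nk+\frac n{\sqrt{30}}\le\frac{3n}4.$$

Each block therefore contributes at least $\varepsilon n/4$ to the average regret. The total is at least $\sigma s\sqrt{kn}/16$, and some value of $\theta^*$ attains at least the average. To conclude, use $sk\ge d/2$ in the first construction, $sn\ge T/2$ in the second, and $16\sqrt2\le23$. ∎

## Appendix B. Tools

The three lemmas below are known. Their proofs are short and are included to keep the paper self-contained.

### B.1 Shifting the Sparsity Prior

The first lemma is due to Dalalyan and Tsybakov (2008); see also Gerchinovitz (2013, Appendix B).

**Lemma 12** *Let $\rho$ be $\pi_\tau$ shifted by $u\in\mathbb R^d$. Then, for all $z\in\mathbb R^d$,*

$$\mathrm{KL}(\rho,\pi_\tau)\le4\|u\|_0\ln(1+\|u\|_1/\tau),\qquad\int|(\theta-u)\cdot z|\,\rho(\mathrm d\theta)\le\tau\|z\|_2.$$

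**Proof** We have $1+|\theta_j|/\tau\le(1+|u_j|/\tau)(1+|\theta_j-u_j|/\tau)$. Hence $\mathrm d\rho/\mathrm d\pi_\tau\le\prod_j(1+|u_j|/\tau)^4$, which gives the first bound. Under $\rho$, the coordinates of $\theta-u$ are independent and centered, with variance $3\tau^2\int_0^\infty x^2(1+x)^{-4}\,\mathrm dx=\tau^2$. The second bound follows from the Cauchy-Schwarz inequality. ∎

### B.2 Sums of Bounded Adapted Variables

**Lemma 13** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Each of the following holds with probability at least $1-\delta$:*

$$\sum_tX_t\le2\sum_tm_t+\ln\frac1\delta,\qquad\qquad\sum_tm_t\le2\sum_tX_t+2\ln\frac1\delta.$$

**Proof** On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Thus $\exp\sum_t(X_t-2m_t)$ and $\exp\sum_t(m_t/2-X_t)$ both have expectation at most one. Markov's inequality concludes the proof. ∎

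### B.3 Inverse Gap Weighting

The last lemma is a form of an inequality of Foster and Rakhlin (2020).

**Lemma 14** *Let $P$ have at most $K$ elements, let $f,\widehat y:P\to\mathbb R$, and let $\gamma>0$. Let $z^+$ maximize $\widehat y$, and put $h(z)=\widehat y(z^+)-\widehat y(z)$. Define $q(z)=1/(K+\gamma h(z))$ for $z\ne z^+$, with the remaining mass on $z^+$. Then*

$$\max_Pf-\sum_zq(z)f(z)\le\frac{2K}\gamma+\gamma\sum_zq(z)\big(f(z)-\widehat y(z)\big)^2.$$

**Proof** Let $z^*$ maximize $f$ and put $\Delta=f-\widehat y$. The left-hand side equals

$$\sum_zq(z)h(z)+\big(\Delta(z^*)-h(z^*)\big)-\sum_zq(z)\Delta(z).$$

The first term is at most $(K-1)/\gamma$. The inequality $1/q(z)\le K+\gamma h(z)$ holds for every $z$, including $z^+$. Therefore

$$\Delta(z^*)-h(z^*)\le\frac\gamma2q(z^*)\Delta(z^*)^2+\frac1{2\gamma q(z^*)}-h(z^*)\le\frac\gamma2q(z^*)\Delta(z^*)^2+\frac K{2\gamma}.$$

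The last term is at most $\frac\gamma2\sum_zq(z)\Delta(z)^2+\frac1{2\gamma}$. Adding the three bounds gives the result. ∎
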